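\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\pr}{\mathop{\mathrm{pr}}}
\newcommand{\var}{\mathop{\mathrm{var}}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\rss}{\mathrm{RSS}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\hat{\mathcal{E}}}
\newcommand{\T}{{\rm T}}

\begin{document}

\title[Independence of the folds]{Independence of the folds in cross-fitted post-reduction inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Refitted cross-validation reduces the variables on one part of a sample, refits on the rest, and then exchanges the roles. Each part supplies an exact $F$ test, but the tests are dependent because each part chooses the model for the other. This paper asks when the dependence can be ignored. Consider linear regression with well-conditioned Gaussian noise covariates, any fixed number of folds, and an arbitrary method of reduction. The cross-fitted $p$-values are shown to be asymptotically independent whenever two reductions share a vanishing fraction of their noise variables. This condition is opposite to the stability usually assumed for cross-fitting, and the sample size need not grow. If the reduction uses only sums of squares and products, it is enough that each noise variable be rarely retained. For more severe reductions, and for general outcome models, the held-out data are close in total variation to data generated after the reductions were made. The permissible size of the reduced model is sharp for two folds, up to a logarithm in the second result. The consequences include a confidence set of models that needs no simulation and uses every observation in a directed test, and a finite-sample chi-square approximation for the refitted variance estimator.

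\medskip
\emph{Some key words}: Confidence set of models; Cross-fitting; Hypercontractivity; Noise sensitivity; Refitted cross-validation; Sample splitting; Sufficiency.
\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

Cox and Battey (2017) argued that a regression analysis with very many candidate variables should end with all the sparse models that the data fail to contradict. The variables are first reduced to a manageable encompassing model, and its small submodels are then assessed. The usual $F$ test against the encompassing model is invalid, that model having been chosen for its fit.

Battey, Garc\'ia Rasines and Tang (2025) compared two remedies. Their co-sufficient and ancillary tests use the whole sample but specify no direction of departure. Sample splitting keeps the direction supplied by the encompassing model, but assesses each submodel on only part of the data.

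A third construction appears inside their procedure, as a means of estimating the error variance. Following Fan, Guo and Hao (2012), each of two subsamples selects an encompassing model, which is refitted on the other. Battey \emph{et al.}\ call the two resulting estimators independent. In general they are not, since the errors that enter one residual sum of squares determine the projection in the other. Proposition 5.2 of that paper approximates the pooled estimator by a scaled chi-square variable with remainder $O_p(n^{-1/2})$. This is the order of the fluctuations themselves, yet the authors report that the approximation is almost exact in simulations.

When, then, do the parts behave as though they were independent? The question goes beyond variance estimation. If the $F$ tests from $K$ folds could be pooled like those from $K$ separate studies, the result would be a directed test that uses all the observations and is calibrated from tables.

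The usual justification for such pooling is that the fitted object settles down, so that it hardly matters which data were used to fit it. A reduction does not settle down. Most of the variables it retains are noise, and a second sample would retain different ones. We show that this instability is itself a source of independence. A slight perturbation of a fold barely changes the $F$ statistics computed on it, but renews almost all the noise variables that it helps to select. The two roles of a fold therefore depend on different features of its data.

\section{Related literature and summary of contributions}

\subsection{Stable versus unstable selection}

Dependence between folds is known to be negligible when the fitted object converges (Chernozhukov \emph{et al.}, 2018) or is algorithmically stable (Bayle \emph{et al.}, 2020; Austern and Zhou, 2025). Recent work outside that regime finds that the dependence persists. Fava (2026) obtains a normal limit under locality and a weakened stability condition, with a cross-fold correlation that must be estimated. He and Yan (2026) obtain non-normal limits for rankings fitted by least squares, with a variance inflation that survives as the dimension grows. The two halves can even be perfectly correlated in the limit (Kim and Ramdas, 2024). Randomness of the fitted object is thus not enough for independence. The results below use the fact that a reduction chooses few variables from many.

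Other approaches allow arbitrary dependence at the price of conservatism (Meinshausen, Meier and B\"uhlmann, 2009), estimate it by subsampling (Guo and Shah, 2025), or train only on earlier observations (Luedtke and van der Laan, 2016). The residual prediction tests of Shah and B\"uhlmann (2018) are directed and exact, but need a simulation for each model assessed.

\subsection{Hat puzzles and simultaneous messages}

The closest mathematical antecedent concerns Levine's hat puzzle, in which each of two players inspects the other's coin tosses and points to one of his own. This is two-fold cross-fitting with one retained variable. Heilman and Tamuz (2025) bound the covariance of the two chosen coins by Chang's inequality, and their bound is small when the choices are diffuse. With three or more folds the training sets overlap, and joint independence cannot be deduced from covariances.

That difficulty is handled here by a counting argument adapted from multiparty communication complexity (Babai, Nisan and Szegedy, 1992; Babai \emph{et al.}, 2003). It also resembles the description-length bounds of Dwork \emph{et al.}\ (2015). The contrast between stable and sensitive functions is that of Benjamini, Kalai and Schramm (1999); see Chatterjee (2014) for the sensitivity of Gaussian maximisers. Intersections of selections from complementary subsamples were used for error control by Shah and Samworth (2013).

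\subsection{Summary of contributions}

Theorem \ref{thmMain} bounds the joint dependence of the $K$ cross-fitted $p$-values through the expected overlap of two reductions, with no other assumption on how the variables are chosen. Theorem \ref{thmSuff} shows that a reduction based on sufficient statistics has small overlap as soon as its false inclusion probabilities are small. Theorem \ref{thmTV} is a total variation bound that covers all statistics of the held-out data at once. Proposition \ref{propSharp} gives converses. We know of no earlier result that derives joint independence of cross-fitted tests from instability of an arbitrary selection rule. All proofs are in Appendix \ref{appProofs}.

\section{Cross-fitted assessment of model adequacy}

\subsection{Folds and reductions}

Independent and identically distributed pairs $(x_i,y_i)$, with $x_i\in\RR^p$, are divided into $K\ge2$ folds $D_k=(X^{(k)},Y^{(k)})$ of $m$ rows each. A \emph{reduction} is a measurable map $\mathcal R$ that takes $K-1$ folds and a random seed to a subset of $[p]$ of size $q$, without regard to the order of the folds. The encompassing model for fold $k$ is
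\[
\hE_k=\mathcal R(D_{-k},\zeta_k).
\]
Here $D_{-k}$ denotes the other folds, and the seeds $\zeta_k$ are independent and identically distributed, independently of the data. A rule that returns fewer than $q$ variables can be padded at random.

\subsection{The overlap}

Some variables should be retained every time, notably the signal variables and their close proxies. Let $B\subset[p]$ be a non-random set of size $b\le q/2$ intended to contain these. It enters only the analysis and need not be known. We call the variables outside $B$ noise variables, and put $S_k=\hE_k\setminus B$ and $\pi_j=\pr(j\in S_k)$. Define
\begin{equation}
\omega=\frac{\EE|S_1\cap S_2|}{q},\qquad \omega_0=\frac1q\sum_j\pi_j^2,\qquad \pi^*=\max_j\pi_j .
\end{equation}
We call $\omega$ the \emph{overlap}. It is at most the expectation of the observable quantity $|\hE_1\cap\hE_2|/q$. The number $\omega_0\le\pi^*$ is the overlap that two reductions of independent samples would have.

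Let $f_j(D_1,\ldots,D_{K-1})=\pr(j\in S_K\mid D_{-K})$. For $l<K$, let $\pi_{j,l}$ be the result of averaging $f_j$ over $D_l$. Given the $K-2$ folds they have in common, $S_l$ and $S_K$ are independent and identically distributed. Hence
\begin{equation}\label{eqOverlap}
q\omega=\sum_j\EE(\pi_{j,l}^2).
\end{equation}
In particular $\omega\ge\omega_0$, with equality when $K=2$.

\section{Distribution theory for Gaussian linear regression}\label{secGauss}

\subsection{Joint distribution of the $p$-values}

Throughout \S\ref{secGauss}, $x$ is centred Gaussian with non-singular covariance, and $y=x^\T\theta+\sigma\varepsilon$ with $\sigma>0$ and $\varepsilon$ standard normal and independent of $x$. The support $\cE^*$ of $\theta$ is contained in $B$, and $b+q\le m-2$. Let $\Omega$ be the partial correlation matrix of the noise variables given $x_B$, with condition number $\kappa=\lambda_{\max}/\lambda_{\min}$. Correlations within $B$, and between $B$ and the noise variables, are otherwise unrestricted.

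In fold $k$, let $P_k$ be the $p$-value of the $F$ test of $B$ against $B\cup S_k$. Let $U_k$ be that of $\cE^*$ against $B$; the $U_k$ are omitted if $B=\cE^*$. Each of these variables is exactly uniform.

\begin{theorem}\label{thmMain}
For every reduction with $L=\log(1/\omega)\ge3$, and all $u,v\in[0,1]^K$,
\[
\Bigl|\pr(P_k\le u_k,\ U_k\le v_k\text{ for all }k)-\prod_{k}u_kv_k\Bigr|
\le 20K^{3/2}\Bigl\{\frac{m}{m-b-q-1}\,\frac{\log(\kappa L)}{L}\Bigr\}^{1/2}.
\]
\end{theorem}

Call a sequence of problems \emph{regular} if $K$ is fixed and both $\kappa$ and $m/(m-b-q-1)$ are bounded. Along a regular sequence the $p$-values are asymptotically independent whenever $\omega\to0$. There is no condition on the signal strength, and the signal variables need not survive reduction. The fold size $m$ may stay fixed, or $q$ may grow in proportion to it. Two reductions may also share an unbounded number of noise variables, since only the fraction matters.

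\subsection{Reductions based on sufficient statistics}

When $K\ge3$, two training sets have at least half their rows in common, so small inclusion probabilities need not imply small overlap. A rule might, for example, let the most extreme observation dictate the selection. The next result shows that this cannot happen if the rule respects sufficiency.

\begin{theorem}\label{thmSuff}
Let $K\ge3$. Suppose that the reduction depends on its training data $(X,Y)$ only through $X^\T X$, $X^\T Y$ and $Y^\T Y$. Then
\[
\omega\le\EE\bigl(\omega_0^{V/4}\bigr),\qquad V\sim\mathrm{Beta}\{m/2,(K-2)m/2\}.
\]
Consequently, for fixed $K$ and any behaviour of $m$, we have $\omega\to0$ if and only if $\omega_0\to0$.
\end{theorem}

The hypothesis covers marginal screening, forward selection, Cox reduction, and the lasso tuned to retain $q$ variables. For all of these, the folds are asymptotically independent along any regular sequence with $\pi^*\to0$.

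A symmetry argument often suffices to check this. Suppose that all but $r$ of the noise variables can be permuted without changing the law of $(x,y)$, and that the reduction treats them symmetrically. Then
\begin{equation}\label{eqExch}
\omega_0\le \frac rq+\frac{q}{p-b-r}.
\end{equation}
When $r=0$, the only remaining requirement is $q/p\to0$.

\subsection{A confidence set of models}

Let $s$ bound the size of the models entertained, where $|\cE^*|\le s<q$ and $s+q<m$. Write $P_k(\cE)$ for the $p$-value, in fold $k$, of the $F$ test of $\cE$ against $\cE\cup\hE_k$. With $z_\alpha=\Phi^{-1}(1-\alpha)$, define
\begin{equation}\label{eqM}
\mathcal M=\Bigl\{\cE\subseteq\bigcup_k\hE_k:\ |\cE|\le s,\ \ K^{-1/2}\sum_{k}\Phi^{-1}\{1-P_k(\cE)\}\le z_\alpha\Bigr\}.
\end{equation}
The reduction is run $K$ times in all, however many models are assessed, and no preliminary estimate of $\sigma$ is needed.

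\begin{proposition}\label{propCover}
Along a regular sequence with $\omega\to0$ and $\pr(B\subseteq\hE_1)\to1$, we have $\pr(\cE^*\in\mathcal M)\to1-\alpha$.
\end{proposition}

The proof applies equally to Fisher's rule, or to any other monotone rule for combining independent $p$-values.

\subsection{The role of the conditions}

The requirement $q/p\to0$ cannot be weakened, as Proposition \ref{propSharp}(i) below shows. Some restriction on $\Omega$ is also needed. To see this, take $K=2$, $q=1$, $B=\emptyset$ and $x_j=a_j^\T\tilde x$, where $\tilde x\sim N(0,I_r)$ and the $a_j$ form a fine net of the unit sphere. Put $z_k=\tilde X^{(k)\T}Y^{(k)}/\|Y^{(k)}\|$. Marginal screening on fold $k$ picks an $a_j$ almost parallel to $z_k$. As the mesh shrinks and $m$ grows, $\omega\to0$ and the two $F$ statistics approach
\[
(z_1^\T z_2)^2/\|z_2\|^2,\qquad (z_1^\T z_2)^2/\|z_1\|^2 .
\]
Their ratio tends to one as $r\to\infty$. This is the example of Kim and Ramdas (2024), written as a variable selection.

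\section{Extension to other statistics and other models}\label{secTV}

\subsection{A bound in total variation}

For more severe reductions a stronger conclusion holds, and neither normality nor linearity is needed. Split fold $k$ into $G_k=(Y^{(k)},X_B^{(k)})$ and the block $Z_k$ of noise columns. Write $Z_{k,S}$ for the columns indexed by $S$.

Assume that there is a constant $c\ge1$ with the following property. Whenever no index belongs to more than $\Delta\geq1$ of the sets $A_1,\ldots,A_J\subseteq[p]\setminus B$, all non-negative functions $h_i$ satisfy
\begin{equation}\label{eqHolder}
\EE\Bigl\{\prod_i h_i(Z_{k,A_i})\Bigm| G_k\Bigr\}\le\prod_i\bigl[\EE\{h_i(Z_{k,A_i})^{c\Delta}\mid G_k\}\bigr]^{1/(c\Delta)}.
\end{equation}

If the noise variables are mutually independent given $(x_B,y)$, with any distributions, then \eqref{eqHolder} with $c=1$ is the inequality of Finner (1992). In the model of \S\ref{secGauss} it holds with $c=\kappa$, by Theorem 1(i) of Chen, Dafnis and Paouris (2015). That theorem gives $\EE\prod h_i(W_i)\le\prod\|h_i(W_i)\|_a$ for jointly Gaussian vectors $W_i$ whose joint covariance matrix is at most $a$ times its block diagonal. Its hypothesis holds with $a=\kappa\Delta$ because, for vectors $v_i$ supported on $A_i$,
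\[
\Bigl(\sum_i v_i\Bigr)^\T\Omega\Bigl(\sum_i v_i\Bigr)\le\lambda_{\max}\Delta\sum_i\|v_i\|^2\le\kappa\Delta\sum_i v_i^\T\Omega v_i .
\]

After all the reductions have been made, draw $Z_1',\ldots,Z_K'$ independently, each from the conditional law of $Z_k$ given $G_k$. Let $\delta$ be the total variation distance between the laws of
\[
\mathcal D=(G_k,\hE_k,Z_{k,S_k})_{k\le K},\qquad \mathcal D'=(G_k,\hE_k,Z'_{k,S_k})_{k\le K}.
\]
In $\mathcal D'$, the noise columns used for assessment have played no part in any reduction.

\begin{theorem}\label{thmTV}
Assume \eqref{eqHolder} and put $H=q\log(ep/q)$. For every reduction,
\[
\delta\le2K^{3/2}\bigl\{(cH)^{K-1}q\omega\bigr\}^{1/(2K-1)}.
\]
If $K=2$, then also $\delta\le(2cH\pi^*)^{1/2}$.
\end{theorem}

With two folds, bounded $c$, and the symmetry of \eqref{eqExch} with $r=0$, it follows that $\delta\to0$ when $q^2\log p=o(p)$.

Put $\delta'=\delta+K\pr(B\not\subseteq\hE_1)$. Suppose that the noise variables are independent and identically distributed given $(x_B,y)$. Then the first $q-b$ columns of $Z'_{k,S_k}$ have a conditional law that is free of $S_k$. The $K$ held-out data sets, without the labels of their noise columns, are therefore within $\delta'$ of $K$ independent data sets with a prespecified encompassing model. This applies, for example, to logistic and accelerated life regression.

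\subsection{Sharpness}

The two thresholds, $q\asymp p$ for the $p$-values and $q\approx p^{1/2}$ for the data, are both attained by marginal screening.

\begin{proposition}\label{propSharp}
In the model of \S\ref{secGauss}, let $K=2$, $B=\emptyset$ and $x\sim N(0,I_p)$, with $p\to\infty$. Let the reduction retain the $q$ largest values of $|X_j^\T Y|$, so that $\omega=q/p$.
\begin{enumerate}
\item[(i)] Suppose that $q/p\to a\in(0,1)$ and $q/m\to\tau\in[0,1)$. Then the scores $\Phi^{-1}(1-P_k)$ are asymptotically standard bivariate normal, with correlation
\begin{equation}\label{eqCorr}
2(1-\tau)\,t^2\,\Phi'(t)^2/a>0,\qquad t=\Phi^{-1}(1-a/2).
\end{equation}
\item[(ii)] If $q/p\to0$ and $q^2/p\to\infty$, then $\delta\to1$.
\end{enumerate}
\end{proposition}

\subsection{The refitted variance estimator}

Return to the model of \S\ref{secGauss}, and write $\rss_k(\cE)$ for a residual sum of squares in fold $k$. With $K=2$ and $\nu=2(m-q)$, the estimator used by Battey \emph{et al.}\ (2025) is
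\[
\hat\sigma^2=\{\rss_1(\hE_1)+\rss_2(\hE_2)\}/\nu .
\]
Their two folds form part of a sample of size $n\ge2m$. Their ancillary statistic at the true model is $\hat V=R^2/\hat\sigma^2$, where $R^2$ is the residual sum of squares of $\cE^*$ on all $n$ observations. Let $d=|\cE^*|$.

\begin{proposition}\label{propRCV}
The law of $(G_k,\rss_k(\hE_k))_{k\le K}$ is within total variation distance $\delta'$ of the law obtained when every $\hE_k$ is replaced by a fixed set of size $q$ containing $B$. For $K=2$, in particular, $\nu\hat\sigma^2/\sigma^2$ is within $\delta'$ of $\chi^2_\nu$, and $\hat V$ is within $\delta'$ of
\begin{equation}\label{eqV}
\nu+(n-d-\nu)F_{n-d-\nu,\,\nu}.
\end{equation}
\end{proposition}

Proposition 5.2 of Battey \emph{et al.}\ requires $n\to\infty$ and $q=o(n)$. Neither is needed here.

\subsection{Power}

The next result concerns a false model that is hard to distinguish from the true one, such as one in which a signal variable is replaced by a close proxy.

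\begin{proposition}\label{propPower}
In the model of \S\ref{secGauss}, let $K$ be fixed and $n=Km$. Suppose that $\delta'\to0$, $q\to\infty$ and $q/m\to0$. Let $\cE\subseteq B$ have bounded size at most $s$, and suppose that
\[
\lambda=n\var(x^\T\theta\mid x_\cE)/\sigma^2\quad\text{satisfies}\quad\lambda/(2q)^{1/2}\to\mu<\infty .
\]
Then $\pr(\cE\notin\mathcal M)\to\Phi(\mu K^{-1/2}-z_\alpha)$. The single-split test based on $P_1(\cE)$ has limiting power $\Phi(\mu/K-z_\alpha)$. The ancillary test with $\sigma$ known has limiting power $\alpha$.
\end{proposition}

Thus, for the same training size, pooling divides the detectable value of $\lambda$ by $K^{1/2}$.

\section{Numerical comparisons}

No new simulations are reported, but two of the formulae can be evaluated directly.

In the strong-signal experiments of Battey \emph{et al.}\ (2025, Tables 4 and 2), $d=3$, $q$ is about 15, and $(n,m)$ is $(100,30)$ or $(120,36)$. Referring \eqref{eqV} to the upper 5\% point of $\chi^2_{n-d}$, as their ancillary test does, gives coverage probabilities $0.82$ and $0.85$. They report $0.83$ and $0.86$, each with standard error $0.02$. The bound on $\delta'$ is uninformative at their $p=400$, so this agreement is only a check on \eqref{eqV}. It suggests that their undercoverage comes mainly from the choice of reference distribution.

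Formula \eqref{eqCorr} indicates how severe a reduction must be before $F$ tests can be pooled. Take $\tau=0$, the least favourable case. For $a=15/400$, $15/20\,000$ and $15/10^6$, the limiting correlations are $0.48$, $0.06$ and $0.003$. The corresponding sizes of the nominal 5\% test in \eqref{eqM} are $0.089$, $0.055$ and $0.050$. These figures support two-fold pooling at genomic dimensions, but not with a few hundred candidate variables.

\section{Closing discussion}

A reduction retains noise variables because they happen to fit the sample. This is what invalidates the naive $F$ test. It also makes the retained set sensitive to small changes in the data, and that sensitivity validates the cross-fitted test. The troublesome variables are those retained with probability close to neither zero nor one. They do no harm provided that they form a small fraction of the encompassing model.

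The results have three limitations. First, the rate in Theorem \ref{thmMain} is logarithmic and its constant is of no numerical use. The correlation \eqref{eqCorr} is only of order $\omega\log^2(1/\omega)$, and the worst-case rate remains open. Second, Theorem \ref{thmMain} assumes Gaussian covariates, while Theorem \ref{thmTV} removes that assumption only for smaller $q$. Third, the probabilities average over the covariates, whereas Battey \emph{et al.}\ condition on them.

\appendix

\section{Proofs and derivations}\label{appProofs}

\subsection{Three standard inequalities}

For a function $f$ of a centred Gaussian array, let $T_\rho f(x)=\EE f\{\rho x+(1-\rho^2)^{1/2}\xi\}$, where $\xi$ is a copy of the array and $0\le\rho\le1$. This operator multiplies the Hermite component of degree $a$ by $\rho^a$. The hypercontractive inequality of Nelson (1973) is $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$. For $0\le f\le1$ it gives
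\begin{equation}\label{eqHyper}
\|T_\rho f\|_2^2\le(\EE f)^{1+\eta},\qquad\eta=\frac{1-\rho^2}{1+\rho^2}.
\end{equation}
By H\"older's inequality, non-negative random variables $a_j$ with $\sum_j\EE a_j\le q$ satisfy
\begin{equation}\label{eqInterp}
\sum_j\EE a_j^{1+\eta}\le q\Bigl(q^{-1}\sum_j\EE a_j^2\Bigr)^{\eta}.
\end{equation}
Finally, if $\EE e^{tW_i}\le e^{t^2v/8}$ for all $t>0$ and $i\le N$, then
\begin{equation}\label{eqMax}
\EE\max_iW_i\le\{(v/2)\log N\}^{1/2}.
\end{equation}
By Hoeffding's lemma, a centred variable confined to an interval of unit length satisfies the hypothesis with $v=1$.

\subsection{Two lemmas on the $F$ test}

Both lemmas concern a single fold in the model of \S\ref{secGauss}. The first says that the outcome of the test is insensitive to a small perturbation. Its proof ends with the interpolation argument of Maurey and Pisier (Pisier, 1986).

\begin{lemma}\label{lemStable}
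Let $\cE^*\subseteq A\subsetneq A'$ with $|A'|\le m-2$, and let $P(D)$ be the $p$-value for $A$ against $A'$. Let $D=\tilde D\cos\varphi+\xi\sin\varphi$, where $\tilde D$ and $\xi$ are independent folds and $\varphi>0$. For each $u$, the indicators of $\{P(D)\le u\}$ and $\{P(\tilde D)\le u\}$ differ with probability at most $3\varphi\{m/(m-|A'|-1)\}^{1/2}$.
\end{lemma}

\begin{proof}
A fixed triangular transformation of the columns leaves $P$ unchanged and turns $(X_A,X_{A'\setminus A},Y)$ into an array $(X_0,X_1,e)$ of independent standard normal variables. Put $N=m-|A|$ and $r=|A'\setminus A|$. Let $e_0$ and $e_1$ be the residual vectors of the smaller and larger fits, let $R_i=\|e_i\|^2$, and let $\hat\beta$ be the fitted coefficient of $X_1$. Then $P$ is a monotone function of the angle $\vartheta\in(0,\pi/2)$ defined by $\cos^2\vartheta=R_1/R_0$.

We first bound the gradient of $\vartheta$. With $\ell=\log(R_1/R_0)$ and $X_0^+=(X_0^\T X_0)^{-1}X_0^\T$, differentiation gives
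\begin{gather*}
\nabla_e\ell=2(e_1/R_1-e_0/R_0),\qquad\nabla_{X_1}\ell=-2e_1\hat\beta^\T/R_1,\\
\nabla_{X_0}\ell=-(\nabla_{[e,X_1]}\ell)(X_0^+[e,X_1])^\T .
\end{gather*}
Since $e_0^\T e_1=R_1$,
\[
\|\nabla_{[e,X_1]}\ell\|^2=4\tan^2\vartheta\,\Bigl(\frac1{R_0}+\frac{\|\hat\beta\|^2}{R_0-R_1}\Bigr).
\]
Condition on $X_0$ and on the residuals of $[e,X_1]$ after regression on $X_0$. This fixes $\nabla_{[e,X_1]}\ell$, while the columns of $X_0^+[e,X_1]$ remain independent $N\{0,(X_0^\T X_0)^{-1}\}$. The conditional mean of $\|\nabla\ell\|^2$ is therefore the last display multiplied by $1+\tr(X_0^\T X_0)^{-1}$. This factor has mean $(m-1)/(N-1)$ and is independent of $(R_0,R_1,\hat\beta)$.

Now $R_0\sim\chi^2_N$ is independent of $\vartheta$. Also $\hat\beta=W^{-1/2}z$, where $\|z\|^2=R_0-R_1$ and $W$ is an $r\times r$ standard Wishart matrix on $N$ degrees of freedom, independent of $(z,R_1)$. Using $\EE W^{-1}=I/(N-r-1)$ and $\nabla\ell=-2\tan\vartheta\,\nabla\vartheta$, we obtain
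\begin{equation}\label{eqGrad}
\EE(\|\nabla\vartheta\|^2\mid\vartheta)=\frac{m-1}{N-1}\Bigl(\frac1{N-2}+\frac1{N-r-1}\Bigr)\le\frac{3m}{N(N-r-1)} .
\end{equation}

Next, $\vartheta$ has density $\int_0^\infty g_r(x\sin\vartheta)g_{N-r}(x\cos\vartheta)\,x\,dx$, where $g_i$ is the $\chi_i$ density. Stirling's lower bound, applied at the mode, gives $g_i\le1$. If $\cos^2\vartheta\ge1/2$, the integral is at most $\EE(\chi_{N-r})/\cos^2\vartheta\le2N^{1/2}$. The case $\sin^2\vartheta\ge1/2$ is symmetric.

Along the path $\tilde D\cos t+\xi\sin t$, position and velocity are independent and, in the transformed coordinates, standard normal. Let $h$ be smooth, increasing from 0 to 1, and constant near $0$ and $\pi/2$. By \eqref{eqGrad} and the density bound,
\begin{align*}
\EE|h\{\vartheta(D)\}-h\{\vartheta(\tilde D)\}|&\le\varphi(2/\pi)^{1/2}\,\EE\{h'(\vartheta)\|\nabla\vartheta\|\}\\
&\le\varphi\Bigl\{\frac{24m}{\pi(N-r-1)}\Bigr\}^{1/2}.
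\end{align*}
Let $h$ tend to a step function, and note that $24/\pi<9$.
\end{proof}

Write $P(D,S)$ for the $p$-value of $B$ against $B\cup S$. The second lemma says that tests against nearly unrelated sets are nearly independent. Its use of symmetry follows Dembo, Kagan and Shepp (2001).

\begin{lemma}\label{lemDecor}
For fixed non-empty sets $S,S'\subseteq[p]\setminus B$ with $|S|\le q$, and $u\in[0,1]$,
\[
\EE\bigl[\pr\{P(D,S)\le u\mid Y,X_{B\cup S'}\}-u\bigr]^2\le\frac1{4|S|\lambda_{\min}^2}\sum_{i\in S,\,j\in S'}\Omega_{ij}^2 .
\]
\end{lemma}

\begin{proof}
Condition on $(Y,X_B)$. Remove from the noise columns their population regression on $X_B$, and rescale them so that their rows are independent $N(0,\Omega)$. Call the result $Z$, and put $\Xi=Z_S\Omega_{SS}^{-1/2}$. The function $g(\Xi)=1\{P(D,S)\le u\}-u$ has mean zero and variance at most $1/4$. It is invariant under right multiplication of $\Xi$ by orthogonal matrices. We may therefore assume that
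\[
C=\Omega_{SS}^{-1/2}\Omega_{SS'}\Omega_{S'S'}^{-1}\Omega_{S'S}\Omega_{SS}^{-1/2}
\]
is diagonal, with entries $c_j\in[0,1]$.

Let $\Xi'$ be a conditionally independent copy of $\Xi$ given $Z_{S'}$. Corresponding entries in column $j$ of $\Xi$ and $\Xi'$ have correlation $c_j$, and distinct pairs are independent. Expand $g$ in orthonormal Hermite polynomials, and write $|\alpha_j|$ for the degree of the multi-index $\alpha$ in column $j$. Then
\[
\EE\{\EE(g\mid Z_{S'})^2\}=\EE\{g(\Xi)g(\Xi')\}=\sum_{\alpha\ne0}\hat g_\alpha^2\prod_jc_j^{|\alpha_j|}.
\]
Each product is at most the average of $c_j$ over the columns with $|\alpha_j|>0$. The sum is thus at most $\sum_jw_jc_j$, with weights that depend only on $g$ and total $\EE g^2$. The weights are equal, because $g$ is invariant under permutations of the columns. This gives the bound $\tr(C)/(4|S|)$. Finally, $\tr(C)\le\lambda_{\min}^{-2}\sum_{i\in S,j\in S'}\Omega_{ij}^2$.
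\end{proof}

\subsection{Proof of Theorem \ref{thmMain}}

\begin{proof}
Put $\varphi=3\{K\log(\kappa L)/L\}^{1/2}$ and $\Gamma=3\{m/(m-b-q-1)\}^{1/2}$. We may assume $\varphi\le1$, since otherwise the bound exceeds one. With $\rho=\cos\varphi$, the exponent in \eqref{eqHyper} satisfies $\eta\ge\frac12\sin^2\varphi\ge\varphi^2/3$.

\smallskip\noindent\emph{Step 1: perturbing the assessment data.}
Write $D_k=\tilde D_k\cos\varphi+\xi_k\sin\varphi$, where the $\tilde D_k$ and $\xi_k$ are independent folds. The sets $S_k$ are still computed from $D_{-k}$. Let $I_k=1\{P(\tilde D_k,S_k)\le u_k\}$, and let $h_0$ indicate that the $U_k$, computed from the $\tilde D_k$, all satisfy $U_k\le v_k$. Then $\EE h_0=\prod_kv_k$. Since $S_k$ is independent of $(\tilde D_k,\xi_k)$, Lemma \ref{lemStable} shows that the probability in the theorem is within $2K\Gamma\varphi$ of $\EE(h_0\prod_kI_k)$.

Replace the $I_k$ by the $u_k$ one at a time. After relabelling the folds, each of the $K$ errors is at most the modulus of a quantity
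\[
\epsilon=\EE\Bigl\{(I_K-u_K)\,h_0\prod_{l<K}h_l\Bigr\},\qquad h_l\in\{I_l,1\}.
\]
The purpose of the perturbation is that $h_l$ does not involve $\xi_l$, and $h_0$ involves none of the $\xi$'s. None of these factors involves $\zeta_K$.

\smallskip\noindent\emph{Step 2: an array of replications.}
Let $M=\lfloor L\rfloor$ and $J=M^{K-1}$. For each $l<K$ take independent copies $\xi_l^1,\ldots,\xi_l^M$ of $\xi_l$. For $w\in[M]^{K-1}$, recompute everything with $\xi_l^{w_l}$ in place of $\xi_l$ and with a new independent seed in place of $\zeta_K$. Denote the resulting $S_K$, $I_K$ and $h_l$ by $S^w$, $I^w$ and $h_l^w$. Each replication has the original law.

The binary array $(h_l^w)_w$ is constant in the coordinate $w_l$, so it has at most $2^{J/M}$ possible values. The same is true of $(h_0h_1^w)_w$. Hence $(h_0\prod_lh_l^w)_w$ belongs to a non-random class $\mathcal C$ of at most $2^{(K-1)J/M}$ binary arrays. Averaging over $w$ gives
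\begin{equation}\label{eqArray}
|\epsilon|\le\EE\max_{h\in\mathcal C}\Bigl|J^{-1}\sum_wh^w(I^w-u_K)\Bigr| .
\end{equation}
If the $I^w$ were independent with mean $u_K$, then \eqref{eqMax}, applied to $2|\mathcal C|$ variables with $v=1/J$, would bound the right side by $\{K/(2M)\}^{1/2}$. It remains to show that they are nearly independent.

\smallskip\noindent\emph{Step 3: the sets in the array are nearly unrelated.}
Fix $w\ne w'$, and choose $l$ with $w_l\ne w'_l$. Condition on $\tilde D_1,\ldots,\tilde D_{K-1}$ and on the copies of the $\xi$'s that $w$ and $w'$ share. Then $S^w$ and $S^{w'}$ are independent, with common inclusion probabilities $\bar f_j$, say.

Conditioning further, on all the folds of replication $w$ other than the $l$th, can only increase the second moment of $\bar f_j$. It replaces $\bar f_j$ by $T_\rho f_j$, with $T_\rho$ acting on the $l$th argument alone. Apply \eqref{eqHyper} in that argument, and then \eqref{eqInterp} and \eqref{eqOverlap}, to obtain
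\[
\sum_j\EE\bar f_j^2\le\sum_j\EE\pi_{j,l}^{1+\eta}\le q\omega^\eta .
\]
Since $\sum_j\Omega_{ij}^2=(\Omega^2)_{ii}\le\lambda_{\max}$ and $2\bar f_i\bar f_j\le\bar f_i^2+\bar f_j^2$,
\begin{equation}\label{eqPairs}
\EE\sum_{i\in S^w,\,j\in S^{w'}}\Omega_{ij}^2=\sum_{i,j}\Omega_{ij}^2\,\EE(\bar f_i\bar f_j)\le\lambda_{\max}\,q\omega^\eta .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
The sets $(S^w)$ are independent of $\tilde D_K$; condition on them. By sequential coupling and Jensen's inequality, the total variation distance from $(I^w)$ to independent Bernoulli variables of mean $u_K$ is at most
\[
\sum_w\EE\bigl|\EE(I^w\mid I^{w'},\,w'\ne w)-u_K\bigr| .
\]
Apply Lemma \ref{lemDecor} with $S=S^w$ and $S'=\bigcup_{w'\ne w}S^{w'}$, noting that $|S^w|\ge q/2$. Then average over the sets using \eqref{eqPairs}. The distance is at most
\[
J\bigl\{J\lambda_{\max}\omega^\eta/(2\lambda_{\min}^2)\bigr\}^{1/2}\le\kappa J^{3/2}\omega^{\eta/2}\le\kappa L^{3(K-1)/2}(\kappa L)^{-3K/2}\le L^{-3/2}.
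\]
The maximum in \eqref{eqArray} lies in $[0,1]$ and $2M\ge L$, so $|\epsilon|\le(K/L)^{1/2}+L^{-3/2}$. The total error is at most $2K\Gamma\varphi+K^{3/2}L^{-1/2}+KL^{-3/2}$. As $\log(\kappa L)\ge1$, this is within the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thmSuff}}

\begin{proof}
Let $n_1=(K-1)m$, and let $\Pi$ be a uniformly random orthogonal projection of rank $n_1-m$ in $\RR^{n_1}$. For a unit vector $v$, the variable $\|\Pi v\|^2$ has the law of $\beta=1-V$. We claim that, for every $a\ge1$,
\begin{equation}\label{eqTensor}
\|\EE\,\Pi^{\otimes a}\|_{\rm op}\le\EE\beta^{a/2}.
\end{equation}
The matrix on the left is positive semi-definite. Let $F$ be an eigenvector for its largest eigenvalue $\Lambda$. Choose unit vectors $v_i$ to maximise $\langle F,v_1\otimes\cdots\otimes v_a\rangle$, and call the maximum $F^*>0$. By H\"older's inequality,
\[
\Lambda F^*=\EE\langle F,\Pi v_1\otimes\cdots\otimes\Pi v_a\rangle\le F^*\,\EE\prod_i\|\Pi v_i\|\le F^*\,\EE\beta^{a/2}.
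\]
This proves \eqref{eqTensor}.

Write the training data as $\Xi\Sigma^{1/2}$, where $\Sigma$ is the covariance matrix of $(x,y)$ and $\Xi$ is an $n_1\times(p+1)$ standard normal array. By hypothesis, $f_j$ is invariant under left multiplication of $\Xi$ by orthogonal matrices. Identify its Hermite component of degree $a$ isometrically with a tensor $f_{j,a}\in(\RR^{n_1})^{\otimes a}\otimes(\RR^{p+1})^{\otimes a}$. For a fixed projection $\Pi_0$, conditional expectation given $\Pi_0\Xi$ acts on this tensor as $\Pi_0^{\otimes a}\otimes I$.

Now $\pi_{j,l}=\EE(f_j\mid\Pi_0\Xi)$ for a coordinate projection $\Pi_0$ of rank $n_1-m$. By invariance, its second moment is the same for every projection of that rank. Average over projections, and use \eqref{eqTensor} followed by \eqref{eqHyper} with $\rho^2=\beta^{1/2}$. This gives
\[
\EE\pi_{j,l}^2\le\EE\sum_{a\ge0}\beta^{a/2}\|f_{j,a}\|^2\le\EE\pi_j^{1+\eta},\qquad\eta=\frac{1-\beta^{1/2}}{1+\beta^{1/2}}\ge\frac V4 .
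\]
Summing over $j$ and applying \eqref{eqOverlap} and \eqref{eqInterp} proves the inequality.

For fixed $K$, the variable $V$ has no atom at zero and tends to $1/(K-1)$ as $m\to\infty$. Hence $\sup_m\pr(V\le x)\to0$ as $x\downarrow0$. The last assertion follows from $\omega_0\le\omega\le\omega_0^{x/4}+\pr(V\le x)$.
\end{proof}

\subsection{Proof of Proposition \ref{propCover}}

\begin{proof}
With probability tending to one, $B\subseteq\hE_k$ for all $k$. On this event, $\rss_k(\hE_k)/\rss_k(\cE^*)$ is the product of $\rss_k(\hE_k)/\rss_k(B)$ and $\rss_k(B)/\rss_k(\cE^*)$. These are non-random increasing functions of $P_k$ and $U_k$ respectively. So $\cE^*\in\mathcal M$ exactly when $(P_k,U_k)_{k\le K}$ lies in a non-random increasing subset of $[0,1]^{2K}$. This subset has volume $1-\alpha$, because for a fixed encompassing model the $2K$ variables are independent and uniform and the combined test is exact.

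The subset varies along the sequence, so a uniform approximation is needed. Divide the cube into $N^{2K}$ equal half-open cells. Each diagonal chain of cells contains at most one that meets both the subset and its complement. Such cells therefore have total volume at most $2K/N$. By Theorem \ref{thmMain}, the probability of each cell tends to its volume. Now let $N\to\infty$. If $B=\cE^*$, the same argument applies in $[0,1]^K$.
\end{proof}

\subsection{Proof of Theorem \ref{thmTV}}

\begin{proof}
Pass from $\mathcal D$ to $\mathcal D'$ one fold at a time, and let $C_k=(D_{-k},G_k,\hE_1,\ldots,\hE_K)$. The two collections compared at step $k$ are obtained from $(C_k,Z_{k,S_k})$ and $(C_k,Z'_{k,S_k})$ by the same randomised map. By symmetry of the folds,
\[
\delta\le K\sup_{0\le\psi\le1}\EE\{\psi(C_K,Z_{K,S_K})-\bar\psi(C_K)\},
\]
where $\bar\psi$ averages the second argument of $\psi$ over the law of $Z_K$ given $G_K$, with the first argument held fixed.

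Fix $\psi$ and an integer $M\ge1$, and put $J=M^{K-1}$. Take independent copies $D_l^1,\ldots,D_l^M$ of each fold $l<K$. For $w\in[M]^{K-1}$, recompute $C_K$ and $S_K$ from the folds $D_l^{w_l}$ and $D_K$, using the original seeds $\zeta_l$ for $l<K$ and a new independent seed in place of $\zeta_K$. Call the results $C^w$ and $S^w$. Let $\mathcal F$ be generated by the copies, all the seeds, and $G_K$. The sets $S^w$ are $\mathcal F$-measurable, and the law of $Z_K$ given $\mathcal F$ is its law given $G_K$.

Given $\mathcal F$, the array $(C^w)$ depends on $Z_K$ only through the list $\mathbf e$ of the sets $\hE_l^w$ with $l<K$. Since $\hE_l^w$ is constant in $w_l$ and $\binom pq\le e^H$, this list has at most $\exp\{(K-1)JH/M\}$ possible values. For each fixed value, put
\[
g_w(\mathbf e)=\psi\{C^w(\mathbf e),Z_{K,S^w}\}-\bar\psi\{C^w(\mathbf e)\}.
\]
Given $\mathcal F$, this is a centred function of $Z_{K,S^w}$ with range in an interval of unit length.

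Let $\mathcal I$ be an $\mathcal F$-measurable set of array positions, and let $\Delta\geq1$ be an $\mathcal F$-measurable bound on the number of the $S^w$, $w\in\mathcal I$, that contain any one variable. By \eqref{eqHolder} and Hoeffding's lemma, $\sum_{w\in\mathcal I}g_w(\mathbf e)$ satisfies the hypothesis of \eqref{eqMax} conditionally, with $v=c\Delta J$. Average over $w$, and bound the term for the realised list by the maximum over all lists. This yields
\begin{equation}\label{eqMaster}
\delta/K\le\EE(1-|\mathcal I|/J)+\EE\bigl[\{c\Delta(K-1)H/(2M)\}^{1/2}\bigr].
\end{equation}

For $K=2$, let $\mathcal I=[M]$ and take the least possible $\Delta$. The $S^w$ are independent and identically distributed, so $\Delta/M\to\pi^*$ almost surely as $M\to\infty$. Bounded convergence gives the second assertion.

For general $K$, let $\mathcal I$ consist of those $w$ for which $S^w$ meets no other set in the array, and take $\Delta=1$. Conditioning on the folds shared by $w$ and $w'$, Jensen's inequality and \eqref{eqOverlap} give $\EE|S^w\cap S^{w'}|\le q\omega$ for $w\ne w'$. The first term of \eqref{eqMaster} is therefore at most $M^{K-1}q\omega$. Let $\epsilon=\{(cH)^{K-1}q\omega\}^{1/(2K-1)}$, which may be assumed at most one, and take $M=\lfloor cH/\epsilon^2\rfloor$. The two terms are then at most $\epsilon$ and $(K-1)^{1/2}\epsilon$.
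\end{proof}

\subsection{Proof of Proposition \ref{propSharp}}

\begin{proof}
The vectors $z_k=X^{(k)\T}Y^{(k)}/\|Y^{(k)}\|$ are independent $N(0,I_p)$. The set $S_1$ indexes the $q$ largest $|z_{2j}|$, and $S_2$ the $q$ largest $|z_{1j}|$. The matrices $X^{(k)\T}X^{(k)}-z_kz_k^\T$ are Wishart on $m-1$ degrees of freedom, independently of each other and of $(z_1,z_2)$. The usual calculation for Hotelling's statistic therefore gives
\[
F_k=\frac{\sum_{j\in S_k}z_{kj}^2/q}{W_k/(m-q)},
\]
where $W_1$ and $W_2$ are $\chi^2_{m-q}$ variables, independent of each other and of $(z_1,z_2)$.

(i) Put $A_k=(2q)^{-1/2}\sum_{j\in S_k}(z_{kj}^2-1)$. The set $S_1$ differs from $\{j:|z_{2j}|>t\}$ in $o(p)$ elements on average, and both sets are independent of $z_1$. Substituting one for the other thus changes $A_1$ by $o(1)$ in mean square, and likewise for $A_2$. After these substitutions, $(A_1,A_2)$ is a normalised sum of independent and identically distributed pairs. Since $\EE\{(z^2-1)1(|z|>t)\}=2t\Phi'(t)$ for standard normal $z$, the limit is standard bivariate normal with correlation $2t^2\Phi'(t)^2/a$.

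By the delta method,
\[
\{q(m-q)/(2m)\}^{1/2}\log F_k=(1-\tau)^{1/2}A_k-\tau^{1/2}N_k+o_p(1),
\]
where $N_k$ is the standardised version of $W_k$. By P\'olya's theorem, the left side differs from $\Phi^{-1}(1-P_k)$ by $o_p(1)$. This gives \eqref{eqCorr}.

(ii) The sets $S_1$ and $S_2$ are independent and uniformly distributed, so they intersect with probability tending to one. Let $j$ be their least common element. In $\mathcal D$, the value $|z_{1j}|$ is among the $q$ largest of $p$, and so tends to infinity in probability. The same function of $\mathcal D'$ is the modulus of a standard normal variable.
\end{proof}

\subsection{Proofs of Propositions \ref{propRCV} and \ref{propPower}}

\begin{proof}[Proof of Proposition \ref{propRCV}]
The $P_k$ are functions of $\mathcal D$. The same functions of $\mathcal D'$ are uniform, and independent of each other and of $(G_k)$. Let $Q$ be the quantile function of $\mathrm{Beta}\{(m-q)/2,(q-b)/2\}$. Computed from $\mathcal D'$, the collection $(G_k,\rss_k(B)Q(P_k))_{k\le K}$ has the law that corresponds to a fixed encompassing model. Computed from $\mathcal D$, it equals $(G_k,\rss_k(\hE_k))_{k\le K}$ whenever $B\subseteq\hE_k$ for all $k$. This proves the first assertion.

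The variable $R^2$ is a function of $G_1$, $G_2$ and the $n-2m$ remaining observations, which are independent of the folds. For a fixed encompassing model, the residual spaces of the two folds are orthogonal subspaces of the residual space of $\cE^*$, with total dimension $\nu$. By Cochran's theorem, $\nu\hat\sigma^2$ and $R^2-\nu\hat\sigma^2$ are then independent, with laws $\sigma^2\chi^2_\nu$ and $\sigma^2\chi^2_{n-d-\nu}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propPower}]
By Proposition \ref{propRCV}, the encompassing models may be taken as fixed, and the $K$ tests are then independent. Given the covariates, each numerator sum of squares is $\sigma^2$ times a non-central chi-square variable on $q-|\cE|$ degrees of freedom. Its non-centrality has the law of $(\lambda/n)\chi^2_{m-|\cE|}$, which is $(\lambda/K)\{1+o_p(1)\}$. Each denominator mean square is $\sigma^2\{1+o_p(q^{-1/2})\}$. Each normal score therefore tends to $N(\mu/K,1)$, which gives the first two limits. The full-sample residual sum of squares for $\cE$ has law $\sigma^2(1+\lambda/n)\chi^2_{n-|\cE|}$. Since $\lambda=o(n^{1/2})$, the third limit follows.
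\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Austern, M. and Zhou, W. (2025). Asymptotics of cross-validation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 61, 2804--2865.

Babai, L., G\'al, A., Kimmel, P. G. and Lokam, S. V. (2003). Communication complexity of simultaneous messages. \emph{SIAM J. Comput.}, 33, 137--166.

Babai, L., Nisan, N. and Szegedy, M. (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. System Sci.}, 45, 204--232.

Battey, H., Garc\'ia Rasines, D. and Tang, Y. (2025). Post-reduction inference for confidence sets of models. arXiv:2507.10373.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{Adv. Neural Inf. Process. Syst.}, 33, 16339--16350.

Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 90, 5--43.

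Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280, 643--689.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21, C1--C68.

Cox, D. R. and Battey, H. S. (2017). Large numbers of explanatory variables, a semi-descriptive analysis. \emph{Proc. Natl Acad. Sci.}, 114, 8592--8595.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli}, 7, 343--350.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. \emph{Adv. Neural Inf. Process. Syst.}, 28.

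Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. \emph{J. R. Statist. Soc. B}, 74, 37--65.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20, 1893--1901.

Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable $p$-values. \emph{J. R. Statist. Soc. B}, 87, 256--286.

He, E. and Yan, Z. (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.

Heilman, S. and Tamuz, O. (2025). A Fourier approach to Levine's hat puzzle. arXiv:2503.09042.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli}, 30, 683--711.

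Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.}, 44, 713--742.

Meinshausen, N., Meier, L. and B\"uhlmann, P. (2009). $p$-values for high-dimensional regression. \emph{J. Am. Statist. Assoc.}, 104, 1671--1681.

Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.}, 12, 211--227.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.}, 1206, 167--241. Springer.

Shah, R. D. and B\"uhlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. \emph{J. R. Statist. Soc. B}, 80, 113--135.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. \emph{J. R. Statist. Soc. B}, 75, 55--80.

}

\end{document}
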